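# Direct proofs for walks on $k$-gon trees and for bipartite random block matrix models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of two results of Pernici (arXiv:2106.02655). The first is the bijection, for $k\ge2$, between closed walks covering rooted $k$-gon trees and a class of $k$-divisible partitions. Counting the elements of each block modulo $k$ gives the inverse map explicitly, with no induction.

The second is the spectral distribution of the Adjacency and Laplacian random block matrices on bipartite Erdős–Rényi graphs and on simple bipartite biregular graphs with (average) degrees $Z_1,Z_2$. The blocks are projectors on independent uniform unit vectors of $\mathbb R^d$, and $d\to\infty$ with $Z_a/d>0$ fixed. One $2\times2$ resolvent identity treats the four cases together, without enumerating walks. The argument is uniform in the number of nodes and does not need the biregular graph to be random or tree-like.

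Keywords: random block matrix, resolvent, bipartite graphs, set partitions, closed walks

## I. Introduction

The limiting moments of the Adjacency matrix of a sparse Erdős–Rényi (ER) graph count closed walks on trees [1]. In [2] these walks were identified with the special symmetric partitions, by removing one block at a time. A description by acyclic hypergraphs is given in [3].

In [4, 5] the entries of the matrix were replaced by random rank-one projectors in $d$ dimensions, as a model of an elastic network. When $d$ and the degree grow proportionally, the Laplacian follows the Marchenko–Pastur law [6] and the Adjacency matrix follows the effective medium law [7]. For ER graphs this was proved in [8] by showing that only walks with a noncrossing sequence of edges survive. Other distributions of the blocks are treated by the moments method in [9].

In [10] Pernici extended both lines of work.

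* Theorem 1 of [10], its only numbered theorem, identifies the closed walks covering $k$-gon trees with a set of partitions $P^{(k)}_k(l)$. The proof uses two lemmas and two inductions on the length of the walk.
* The main spectral result of [10] consists of two cubic equations for the limiting resolvents of the Adjacency and Laplacian block matrices, on bipartite ER graphs and on random bipartite biregular (BB) graphs. The derivation reduces the moments to walks on trees and discards the crossing walks by [8]. It counts the others with an extended noncrossing partition transform or with primitive walks. The Laplacian cubic is then selected among the factors of a resultant of degree 9, by computer algebra and comparison with the first ten moments.

We prove both results from the definitions, and the two proofs are independent.

For the bijection, we draw a partition with $b$ blocks as a walk in $\mathbb Z_k^b$. The condition defining $P^{(k)}_k(l)$ then says that the walk closes and uses one line in each direction. These lines are the $k$-gons. Assigning one coordinate to each class of edges is a classical device for embedding graphs in hypercubes and Cartesian products [11].

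For the spectra, we remove one edge from the resolvent. This method goes back to [6, 12]. The closest earlier work is that of Dembczak-Kołodziejczyk and Lytova [13], who applied it to the non-bipartite ER models, with more general vectors. They prove martingale variance bounds, average over the graph, and treat the two matrices separately. We instead fix the graph and compare the normalized trace at each node directly with its limit. No martingale estimate is needed, and the graph enters only through its degrees. The cubic equations then follow by hand. Besides textbook analysis, the only result we quote is the norm bound for a Gaussian matrix, used to pass from weak convergence to convergence of moments.

In Section II we prove the bijection.

In Section III we prove the convergence of the spectral distributions and obtain the cubic equations.

In Section IV we read from these equations the zero modes, the bands and the isostatic singularity. In particular we prove the formula for the fraction of zero modes of the limiting Adjacency distribution, which in [10] is guessed and checked numerically.

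## II. Walks on $k$-gon trees as walks in $\mathbb Z_k^b$

Let $k\ge2$, $l\ge1$ and $n=kl$. The set $P^{(k)}_k(l)$ consists of the partitions of $[n]=\{1,\dots,n\}$ with two properties:

* every block has size divisible by $k$;
* between any two elements of a block, the number of elements of any other given block is divisible by $k$.

A *$k$-gon tree* is a connected directed graph which is an edge-disjoint union of directed cycles of length $k$, its $k$-gons, and which has no other cycle. It does not matter whether the excluded cycles are taken to be directed. We use only the absence of other directed cycles, and the graphs we construct have no other cycle of either kind.

We consider closed walks $w=(w_0,\dots,w_n)$ which start at the root of a $k$-gon tree, follow the orientation and traverse every edge. Walks differing by a relabeling of the nodes are identified. The partition $p(w)$ of $[n]$ puts two steps in the same block when they lie on the same $k$-gon.

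Let $p$ be any partition of $[n]$, with blocks $B_1,\dots,B_b$ ordered by their smallest elements. Define

$$c_m=\big(|B_1\cap[m]|,\dots,|B_b\cap[m]|\big)\bmod k,\qquad m=0,\dots,n. \tag{1}$$

Then $c(p)=(c_0,\dots,c_n)$ is a walk in $\mathbb Z_k^b$, whose $m$-th step adds the unit vector $e_i$ when $m\in B_i$. A *line* in direction $i$ is a set $x+\mathbb Z_ke_i$. With the edges $y\to y+e_i$ it is a $k$-gon.

**Observation 1.** *The partition $p$ belongs to $P^{(k)}_k(l)$ if and only if $c(p)$ is closed and, for each $i$, all its steps in direction $i$ lie on a single line $\ell_i$.*

Indeed, $c_n=c_0$ says that the block sizes are divisible by $k$. Two steps $m,m'\in B_i$ lie on the same line exactly when $c_m$ and $c_{m'}$ agree in every coordinate $j\ne i$. This is the second defining property.

**Theorem 1** (Pernici [10]). *For $k\ge2$, the map $w\mapsto p(w)$ is a bijection from the closed walks of length $kl$ covering rooted $k$-gon trees onto $P^{(k)}_k(l)$. Its inverse is $p\mapsto c(p)$.*

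Let $p\in P^{(k)}_k(l)$. Since $|B_i|\ge k$, the walk $c(p)$ traverses all the edges of $\ell_i$. It therefore covers the connected graph $\ell_1\cup\dots\cup\ell_b$.

Consider a cycle of this graph, orientation ignored, which contains an edge of $\ell_i$. Projection on the $i$-th coordinate maps $\ell_i$ isomorphically onto the $k$-gon $\mathbb Z_k$ and contracts the other lines. The cycle becomes a nontrivial closed walk on this $k$-gon with no repeated edge, so it uses all $k$ edges. Hence the cycle is $\ell_i$. The graph is thus a $k$-gon tree, and $p(c(p))=p$.

Conversely, let $w$ cover a $k$-gon tree $T$, and let $p=p(w)$. If $w_m=w_{m'}$, the steps between these two times form a closed directed walk. They split into directed cycles, which are $k$-gons, so $c_m=c_{m'}$. Thus $\varphi(w_m)=c_m$ defines a map on the nodes of $T$. It increases by $e_i$ along every edge of the $i$-th $k$-gon, and so maps that $k$-gon bijectively onto a line in direction $i$. By Observation 1, $p\in P^{(k)}_k(l)$.

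Finally, join two nodes $x\ne y$ of $T$ by a shortest sequence of nodes in which consecutive terms share a $k$-gon. By minimality no $k$-gon serves twice. Then $\varphi(y)-\varphi(x)$ is a nonempty sum of nonzero multiples of distinct $e_i$, and does not vanish. So $\varphi$ is injective, and $c(p(w))$ is a relabeling of $w$. ∎

For example, with $k=2$ the partition $(1,2,5,6)(3,4,7,8)$ gives the walk $00,10,00,01,00,10,00,01,00$ on a tree with two edges. The partition $(1,3)(2,4)$ gives $00,10,11,01,00$, which uses two lines in each direction and is excluded.

## III. Adjacency and Laplacian random block matrix models

### A. The models and their limit

Take a simple bipartite graph with $N=N_1+N_2$ nodes, of which $N_a$ have type $a=1,2$. To its edges attach independent vectors $v_{ij}=v_{ji}$, uniform on the unit sphere of $\mathbb R^d$. The Adjacency block matrix $A$ has blocks $A_{ij}=v_{ij}v_{ij}^T$ for adjacent nodes $i\sim j$, and zero blocks otherwise. The Laplacian is $L=D-A$, where $D$ is block diagonal with $D_{ii}=\sum_jA_{ij}$. We write $\mathrm{tr}$ for the trace of a block, $\mathrm{Tr}$ for the full trace, $\|\cdot\|$ for the operator norm and $\langle\cdot\rangle$ for the average.

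Fix $t_1,t_2>0$ and put

$$S=t_1+t_2,\qquad P=t_1t_2,\qquad t=\max(t_1,t_2).$$

Let $Z_a=t_ad$ and $N_1Z_1=N_2Z_2$, so that $N_a/N=t_{3-a}/S$. There are two ensembles of graphs.

* **BB:** every node of type $a$ has degree $Z_a$. The graph may be fixed or drawn from any distribution.
* **ER:** each of the $N_1N_2$ possible edges is present independently, with probability $Z_1/N_2=Z_2/N_1\le1$.

**Theorem 2.** *Let $M=A$ or $M=L$, in either ensemble, and let $d\to\infty$ with any admissible $N=N(d)$. The empirical spectral distribution of $M$ converges weakly, in probability, to a compactly supported probability measure $\rho_M$. The moments $\frac1{Nd}\langle\mathrm{Tr}\,M^n\rangle$ converge to those of $\rho_M$. The function*

$$h(z)=Sz\int\frac{\rho_M(d\lambda)}{z-\lambda}$$

*is the unique root tending to $S$, as $z\to\infty$, of*

$$(h+2P-S)\big(h^2-(t_1-t_2)^2\big)=4Pz^2(h-S)\qquad(M=A), \tag{2}$$

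$$h(h+P-S)^2-z(h+P-S)(Sh-t_1^2-t_2^2)+Pz^2(h-S)=0\qquad(M=L). \tag{3}$$

With $x=1/z$, these are the cubic equations of Sections VI and VII of [10], and $h/S$ is the generating function of the moments. Since $N(d)$ is arbitrary, the convergence is uniform in $N$. In particular it holds when $N\to\infty$ is taken first, as in [10].

### B. Removing one edge

For an edge $ij$, let $U_{ij}$ be the $Nd\times2$ matrix whose first column is $v_{ij}$ placed at node $i$ and whose second column is $v_{ij}$ placed at node $j$. These columns are orthonormal, and

$$M=\sum_{\text{edges}}U_{ij}JU_{ij}^T,\qquad J=\begin{pmatrix}0&1\\1&0\end{pmatrix}\ \text{for }A,\qquad J=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\ \text{for }L. \tag{4}$$

Each term is unchanged by exchanging $i$ and $j$, and $\|J\|\le2$.

For complex $2\times2$ matrices with $\|Q\|\le\frac14$ define

$$F(Q)=\big[(1-JQ)^{-1}\big]_{11}-1.$$

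Since $\|(1-JQ)^{-1}\|\le2$, the resolvent identity gives

$$|F(Q)|\le4\|Q\|\le1,\qquad|F(Q)-F(Q')|\le8\|Q-Q'\|. \tag{5}$$

Fix $z$ with $\eta=\mathrm{Im}\,z\ge16t+4$. By (5) and the contraction principle, the equations

$$zg_a=1+t_aF(\Lambda_a),\qquad\Lambda_a=\mathrm{diag}(g_a,g_{3-a}),\qquad a=1,2, \tag{6}$$

have a unique solution with $|g_1|,|g_2|\le\frac14$. It satisfies $|g_a|\le(1+t)/|z|$, and therefore $zg_a\to1$ as $z\to\infty$.

In the rest of this subsection the graph is an arbitrary fixed simple bipartite graph, and averages are over the vectors. Put

$$R=(z-M)^{-1},\qquad\tau_{ij}=\frac1d\,\mathrm{tr}\,R_{ij},\qquad T_{ij}=\begin{pmatrix}\tau_{ii}&\tau_{ij}\\\tau_{ji}&\tau_{jj}\end{pmatrix}.$$

We have $\|R\|\le1/\eta\le\frac14$ and $\tau_{ij}=\tau_{ji}$.

**Lemma 1.** *There are random $2\times2$ matrices $Q_{ij}$ of norm at most $\frac14$ such that*

$$z\tau_{ii}=1+\frac1d\sum_{j\sim i}F(Q_{ij}),\qquad\big\langle\|Q_{ij}-T_{ij}\|\big\rangle\le\frac8{\sqrt d}. \tag{7}$$

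Write $U=U_{ij}$ and $v=v_{ij}$. Let $R'$ be the resolvent with the edge $ij$ omitted from (4), and set $Q_{ij}=U^TR'U$. From

$$R=R'+R'UJU^TR \tag{8}$$

we see that $Y=JU^TRU$ satisfies $Y=JQ_{ij}+JQ_{ij}Y$. Hence $Y_{11}=F(Q_{ij})$.

Now take the trace of the $(i,i)$ block of $zR=1+MR$, with $M$ expanded as in (4). The edge $ij$ contributes $Y_{11}$, and edges not containing $i$ contribute nothing. This is the identity in (7).

Each entry of $Q_{ij}$ has the form $v^TBv$, where $B$ is a block of $R'$ and so is independent of $v$. On the sphere,

$$\langle v_\alpha v_\beta\rangle=\frac{\delta_{\alpha\beta}}d,\qquad\langle v_\alpha v_\beta v_\mu v_\nu\rangle=\frac{\delta_{\alpha\beta}\delta_{\mu\nu}+\delta_{\alpha\mu}\delta_{\beta\nu}+\delta_{\alpha\nu}\delta_{\beta\mu}}{d(d+2)}.$$

Averaging over $v$ therefore gives $\langle|v^TBv-\frac1d\mathrm{tr}B|^2\rangle\le2\|B\|^2/d\le1/d$.

By (8), $R-R'$ has rank at most 2, and its norm is at most $\frac12$. Each of its blocks thus has trace of modulus at most 1. Each of the four entries of $Q_{ij}-T_{ij}$ then has mean modulus at most $d^{-1/2}+d^{-1}\le2d^{-1/2}$. ∎

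For a node $i$ of type $a$, put

$$\kappa_i=\frac{\deg i}d,\qquad\delta_i=|\kappa_i-t_a|,\qquad\epsilon_i=\langle|\tau_{ii}-g_a|\rangle\le\tfrac12.$$

Let $\delta$ and $\epsilon$ be the means of $\delta_i$ and $\epsilon_i$ over the $N$ nodes.

**Lemma 2.** $\quad4\epsilon\le81\,\delta+72(1+t)/\sqrt d$.

The off-diagonal traces are small on average, whatever the cycles of the graph. Indeed, by the Cauchy–Schwarz inequality $\sum_j|\tau_{ij}|^2\le\frac1d\mathrm{tr}(RR^*)_{ii}\le1$, and hence

$$\frac1d\sum_{j\sim i}|\tau_{ij}|\le\sqrt{\frac{\kappa_i}d}\le\frac{1+\kappa_i}{\sqrt d}.$$

If $i$ has type $a$ and $j\sim i$, then $j$ has type $3-a$, so Lemma 1 gives

$$\langle\|Q_{ij}-\Lambda_a\|\rangle\le\epsilon_i+\epsilon_j+\langle|\tau_{ij}|\rangle+\frac8{\sqrt d}.$$

Subtracting (6) from the identity in (7) and using (5), we get

$$\eta\,\epsilon_i\le\delta_i+\frac8d\sum_{j\sim i}(\epsilon_i+\epsilon_j)+\frac{72(1+\kappa_i)}{\sqrt d}.$$

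Take the mean over $i$ and use $\kappa_i\le t+\delta_i$. The middle term becomes $\frac{16}N\sum_i\kappa_i\epsilon_i\le16t\epsilon+8\delta$. The last term contributes at most $72\delta+72(1+t)/\sqrt d$. Since $\eta-16t\ge4$, the lemma follows. ∎

### C. Proof of Theorem 2

*Convergence.* On a BB graph $\delta=0$. On an ER graph a degree of type $a$ has mean $Z_a$ and variance at most $Z_a$, so $\langle\delta\rangle\le\sqrt{t/d}$. In both cases Lemma 2 gives, for $\mathrm{Im}\,z\ge16t+4$,

$$\Big\langle\Big|\frac1{Nd}\mathrm{Tr}\,R-r(z)\Big|\Big\rangle=O(d^{-1/2}),\qquad r=\frac{t_2g_1+t_1g_2}S, \tag{9}$$

with a constant depending only on $t$.

The usual continuity argument now applies. Any subsequence has a further one along which, almost surely, $\frac1{Nd}\mathrm{Tr}\,R\to r$ on a countable dense subset of this half-plane. Every vague limit point of the spectral distributions then has Stieltjes transform $r$ on that subset. This determines the limit point, and its mass is 1 because $zr\to1$. So the distributions converge weakly, in probability, to a probability measure $\rho_M$, and $h=z(t_2g_1+t_1g_2)$.

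*The Adjacency cubic.* For $M=A$, both $F(\Lambda_1)$ and $F(\Lambda_2)$ equal $y=g_1g_2/(1-g_1g_2)$. Thus $zg_a=1+t_ay$ and $y=(1+y)g_1g_2$, which give

$$z^2y=(1+y)(1+t_1y)(1+t_2y),\qquad h=S+2Py. \tag{10}$$

Substituting $y=(h-S)/(2P)$ yields (2).

*The Laplacian cubic.* For $M=L$ we have $F(\Lambda_a)=sg_a$, where $s=1/(1-g_1-g_2)$. Thus $zg_a=1+t_asg_a$, that is $g_a=1/(z-t_as)$. Together with $s-1=s(g_1+g_2)$ this gives

$$(s-1)(z-t_1s)(z-t_2s)=s(2z-Ss),\qquad h=S+P(s-1). \tag{11}$$

Multiplying by $P^2$ and substituting $Ps=h+P-S$ yields (3).

By analyticity the cubic equations hold in the whole upper half-plane. After division by $z^2$, each has the simple root $h=S$ at $1/z=0$. The root tending to $S$ is therefore unique, and is a convergent power series in $1/z$ with real coefficients. Hence $\rho_M$ has compact support.

*Moments.* By weak convergence and uniform integrability, it suffices to bound each averaged even moment uniformly in $d$ and $N$. Since $D=\sum U_{ij}U_{ij}^T$ and $\|J\|\le2$, we have $\pm M\le2D$. The min-max principle gives

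$$\frac1{Nd}\mathrm{Tr}\,M^{2n}\le\frac2{Nd}\mathrm{Tr}\,(2D)^{2n}\le\frac{2^{2n+1}}N\sum_i\|D_{ii}\|^{2n}.$$

A $d\times m$ matrix $W$ of independent standard Gaussians satisfies

$$\mathrm{Prob}\big(\|W\|>\sqrt d+\sqrt m+u\big)\le e^{-u^2/2},\qquad u>0$$

(Theorem II.13 in [14]). Take $m=\deg i$. Then $D_{ii}$ is distributed as the conditional average of $WW^T/d$ given the directions of the columns of $W$. By Jensen's inequality, for a fixed graph,

$$\langle\|D_{ii}\|^{2n}\rangle\le d^{-2n}\langle\|W\|^{4n}\rangle\le C_n(1+\kappa_i)^{2n}.$$

In both ensembles the $j$-th factorial moment of $\deg i$ is at most $(td)^j$, so all the moments of $\kappa_i$ are bounded. ∎

## IV. Zero modes and bands

Theorem 2 determines $\rho_A$ and $\rho_L$. In this section we extract their shape. We locate the bands by studying the inverse function on the real axis, a method used in [6, 15].

Equations (2) and (3) are monic in $h$, with coefficients polynomial in $z$. So $h$ extends continuously from the upper half-plane to the real axis. By Stieltjes inversion, $\rho_M$ consists of a mass $h(0)/S$ at the origin and of the density

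$$\rho_M(\lambda)=\frac{|\mathrm{Im}\,h(\lambda)|}{\pi S|\lambda|},\qquad\lambda\ne0. \tag{12}$$

The density vanishes where the cubic has only real roots. We check below that elsewhere $h(\lambda)$ is one of the two non-real roots, so that (12) is given by Cardano's formula, as in [10].

### A. Adjacency matrix

**Corollary 1.** *The mass of $\rho_A$ at the origin is*

$$1-\frac{2P}{S\max(1,t_1,t_2)}.$$

*For $\lambda\neq0$ the density is positive exactly where (2) has non-real roots, and this is a set of the form $\zeta_-<\lambda^2<\zeta_+$.*

Let $y_1\ge y_2\ge y_3$ be the numbers $-1,-1/t_1,-1/t_2$ in decreasing order. The graph is bipartite, so $\rho_A$ is symmetric and $y=(h-S)/(2P)$ is real at $z=i\eta$. It tends to 0 as $\eta\to\infty$, and by (10) it never equals $y_1$ for $\eta>0$. Hence $y>y_1$. At $z=0$ it must be one of the $y_j$, so $y(0)=y_1$. This gives the mass.

Write (10) as $H(y)=\lambda^2$, with $H(y)=(1+y)(1+t_1y)(1+t_2y)/y$. The function $H$ is positive only on three intervals.

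* On $(-\infty,y_3)$ it falls from $\infty$ to 0, with $H'/H=\sum_j(y-y_j)^{-1}-y^{-1}<0$.
* On $(y_2,y_1)$ its range is $(0,\zeta_-]$, where we set $\zeta_-=0$ if $y_2=y_1$.
* On $(0,\infty)$ its range is $[\zeta_+,\infty)$.

Non-real roots therefore occur exactly for $\zeta_-<\lambda^2<\zeta_+$. There the three roots are distinct, so by continuity and symmetry $y(\lambda)$ is real either everywhere on this set or nowhere on it. The mass at the origin is less than 1, so the set is nonempty and the second alternative holds. ∎

### B. Laplacian matrix

**Corollary 2.** *The mass of $\rho_L$ at the origin is $\max(0,1-P/S)$. For $\lambda\ne0$ the density is positive exactly where (3) has non-real roots. The support of the density consists of two bands if*

$$|t_1-t_2|^{2/3}>t_1^{1/3}+t_2^{1/3}, \tag{13}$$

*and of one band otherwise. On the isostatic line $P=S$,*

$$\rho_L(\lambda)\sim\frac{\sqrt{t_1^2+t_2^2}}{\pi S}\,\lambda^{-1/2}\qquad(\lambda\downarrow0). \tag{14}$$

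By (11), $s=(h+P-S)/P$ does not vanish for $z\ne0$. Since $L\ge0$, both $h$ and $s$ are real for $z<0$. There $h>0$ by its definition, and $s>0$ because $s\to1$ as $z\to-\infty$. At $z=0$, (3) reads $h(h+P-S)^2=0$, with $h\ge0$ and $h+P-S\ge0$. Hence $h(0)=\max(0,S-P)$.

In the variable $\omega=z/s$, Eq. (11) becomes

$$z=K(\omega)\equiv\omega+2+\frac{t_1}{\omega-t_1}+\frac{t_2}{\omega-t_2}.$$

(If $t_1=t_2$ we have dropped the factor $z-t_1s$, whose root is not the branch $s\to1$ and is real for real $z$.) Taking imaginary parts,

$$\mathrm{Im}\,z=(1-\psi(\omega))\,\mathrm{Im}\,\omega,\qquad\psi(\omega)=\sum_a\frac{t_a}{|\omega-t_a|^2}.$$

In the upper half-plane $\psi(\omega(z))$ never equals 1, and it tends to 0 at infinity. So $\psi(\omega(\lambda))\le1$ for real $\lambda\neq0$. Note that $K'=1-\psi$ for real $\omega$.

Let $t_1<t_2$. On $(t_1,t_2)$ the function $K$ runs from $+\infty$ to $-\infty$. If $K(\omega)=\lambda$ has a non-real pair of roots, its third root is therefore simple, lies in this interval and has $K'<0$. This root cannot be $\omega(\lambda)$, so the density is positive. If $t_1=t_2$ the equation is quadratic and there is no third root to exclude.

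For $t_1\le t_2$, let $\lambda_-$ be the maximum of $K$ on $(-\infty,t_1)$ and $\lambda_+$ its minimum on $(t_2,\infty)$. Then $\lambda_-<\lambda_+$, and all roots are real for $\lambda\notin(\lambda_-,\lambda_+)$. For $\lambda$ inside this interval, real roots can lie only in $(t_1,t_2)$. So there is one band if $t_1=t_2$. Otherwise $\psi$ is strictly convex on $(t_1,t_2)$, with minimum

$$\frac{(t_1^{1/3}+t_2^{1/3})^3}{(t_2-t_1)^2}.$$

If this minimum is at least 1, then $K$ is strictly decreasing there and there is one band. If it is less than 1, then $K$ increases on exactly one subinterval. The closure of its image lies inside $(\lambda_-,\lambda_+)$, because a cubic has at most three roots, and this image is the only gap. This proves (13).

Finally let $P=S$ and put $h=\sqrt\lambda\,\xi$ in (3). After division by $\lambda^{3/2}$, the equation tends to $\xi^3+(t_1^2+t_2^2)\xi=0$ as $\lambda\downarrow0$. Its non-real roots, inserted in (12), give (14). ∎

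Equality in (13) is the transition line of [10], written there as

$$\big((t_1-t_2)^2-S\big)^3=27(t_1-t_2)^2P.$$

To see this, put $\gamma=|t_1-t_2|^{2/3}$, $\alpha=t_1^{1/3}$ and $\beta=t_2^{1/3}$. Then $\gamma^3-\alpha^3-\beta^3-3\alpha\beta\gamma$ is $\gamma-\alpha-\beta$ times a positive factor.

## V. Conclusion

The bijection of [10] is inverted by the single formula (1). The limiting spectra of [10] follow from the identity (7) and the contraction estimate of Lemma 2. That estimate sees only the degrees, which explains why the ER and BB ensembles have the same limit.

We have not addressed the enumerations of [10] or its expansion of the noncrossing partition flow. Those concern the crossing walks that matter at finite $d$, for which (9) gives only an upper bound on the error.
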